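\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[round]{natbib}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\lea}{<^{+}}
\newcommand{\gea}{>^{+}}
\newcommand{\lel}{<^{\log}}
\newcommand{\gel}{>^{\log}}

\begin{document}
\title{The Cost of Fidelity in the Quantum EL Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a projection of rank $2^m$ on $n>m$ qubits, with rational
entries. We ask how many bits are needed to describe a state that has
fidelity at least $F\geq 2^{m-n}$ with the image of $P$. Let $a$ be $2^n$
times the binary relative entropy of $2^{m-n}$ with respect to $F$. Given
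$(n,m,F)$, and up to logarithmic terms, $a+\min\{\I(P;\ch),n+m\}$ bits
suffice, where $\I(P;\ch)$ is the information of $P$ with the halting
sequence. We prove that this is optimal whenever $a\geq3$: for each
$k\leq n+m$, some projection with at most $k$ bits of halting information
needs $a+k$ bits. For rank $2^{n-1}$ we find the optimal bound at every
rational fidelity in $(0,1)$. We also show that Schumacher compression can
use non-exotic codes with no simple state closer to them than about the
error of the code.
\end{abstract}

\section{Introduction}
The EL Theorem of Algorithmic Information Theory \citep{Levin16,Epstein19}
says that a set of strings of large probability has a simple member, unless
the set is exotic, that is, unless it has high information with the halting
sequence $\ch$. \citet{Epstein23} gave a quantum counterpart. If $P$ is an
elementary projection of rank greater than $2^m$ on $n$ qubits, then its
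image contains a state whose complexity is at most about
$3(n-m)+\I(P;\ch)$.

The two theorems deliver different things. The classical one describes a
member of the set. The quantum one uses the complexity of
\citet{Vitanyi00}, which accepts an approximation of fidelity $F$ for a
penalty of $-\log F$. The state described in its proof is only guaranteed
fidelity $2^{m-n-1}$ with the image. This paper determines how far that
fidelity can be raised, and at what cost.

Let $\K_F(P)$ be the least Kolmogorov complexity of a state with fidelity at
least $F$ to the image of $P$. Put $r=2^{m-n}\leq1/2$, and for $r\leq F<1$
put
\[
a=2^n\Big(r\log\frac rF+(1-r)\log\frac{1-r}{1-F}\Big).
\]

\noindent\textbf{Main Result} (Theorems \ref{thr:up} and \ref{thr:low})\textbf{.}
\textit{Let $F$ be rational with $a\geq3$, and relativize to $(n,m,F)$. Up to
logarithmic terms, the largest value of $\K_F(P)$ over elementary
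projections of rank $2^m$ with at most $k$ bits of halting information is}
\[
a+\min\{k,\;n+m\}.
\]

The first term shows that the fidelity in the Quantum EL Theorem can be
doubled, and that further progress is expensive. For $0<\epsilon<1$,
fidelity $(1+\epsilon)r$ can cost $\Omega(\epsilon^22^m)$ bits, up to an
additive constant, even when $\I(P;\ch)=O(1)$.

The second term is the main contribution. Halting information adds to the
first term bit for bit, and it keeps doing so beyond the number of qubits,
until it reaches $n+m$. The usual way to make an exotic subspace is to take
it orthogonal to all simple states, but fewer than $2^n$ independent states
can be excluded in this way. We have to keep a subspace away from about
$2^{a+n+m}$ arbitrary states. This is a lower bound for coverings of the
Grassmannian that exceeds the volume bound by the dimension of the
Grassmannian, up to factors polynomial in $a$ and $n$
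(Corollary \ref{cor:cover}).

For $F\leq r$ the halting term stops at $n$ instead. The fidelities above
$r$ with $a<3$ form an interval of length $O(2^{m/2-n})$. For $m=n-1$ we find
the optimal bound in this interval too (Theorem \ref{thr:win}). For other
ranks we leave this interval open.

\citet{Epstein23} concludes that sources of high entropy cannot be
communicated without simple states. Section \ref{sec:comp} shows that this
depends on the accuracy demanded of a description, and that the threshold is
the error of the code.

\section{Related Work}
Background on Kolmogorov complexity is in \citet{LiVi08}. In
\citet{Epstein15}, the EL Theorem is extended to finite maps $f$. Applied to
$f(x)=\lceil-\log\bra{x}P\ket{x}\rceil$ on basis states, that extension
already lowers the coefficient $3$ above to $1$, so we do not claim this
improvement. It guarantees no fidelity above $r$. In \citet{Epstein23b}, a
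related argument finds outliers in the image of a projection, again through
fidelity $r/2$. In \citet{Gacs01}, states of Vit\'anyi complexity nearly $2n$
are found in the orthogonal complement of the simple states. In
\citet{Benatti06}, it is shown that an ergodic source has typical projectors
whose states all have qubit complexity rate near the entropy rate. The
halting information of those projectors is not bounded there.

The function $F\mapsto\K_F(P)$ is a rate distortion function of an individual
object, in the spirit of \citet{VV10}. The term $a$ comes from the standard
estimate of the volume of a cap, and Theorem \ref{thr:up} combines the EL
Theorem with random covering as in \citet{Rogers63}. Lower bounds that gain a
factor of the dimension are classical for coverings by Euclidean balls
\citep{CFR59}. For symmetric slabs, which correspond to rank one, such gains
come from the inequality of \citet{Sidak67}. We know of no earlier bound that
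gains the dimension of the Grassmannian for the coverings studied here. Our
proof borrows two ideas. Moving orthogonally to the nearly tight constraints
is a method of discrepancy theory \citep{LM15,PV23}. Combining second order
optimality with a count of dimensions is used for low rank semidefinite
programs \citep{BVB16}.

\section{Conventions}
We write $\log$ for the binary logarithm and $\ln$ for the natural one. The
relations $\lea f$ and $\gea f$ allow an error $O(1)$, and $\lel f$ and
$\gel f$ allow an error $O(\log(f+2))$. Implied constants depend only on the
universal prefix free machine $U$. Prefix complexity is $\K$, the universal
probability is $\m$, and $\I(x;\ch)=\K(x)-\K(x|\ch)$, replaced by $0$ if
negative. A statement is relativized to a finite object when that object is
added to every condition.

A state is a unit vector of $\mathbb{C}^N$, where $N=2^n$. States and matrices
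are \emph{elementary} if their entries have rational real and imaginary
parts. A probability measure is elementary if it is rational valued with
finite support. Elementary objects are identified with their encodings.
Elementary states are dense among states, and elementary projections are
dense among projections of the same rank.

Consider a statement that quantifies over states or over projections of a
given rank, and is otherwise built from polynomial inequalities with rational
coefficients. By Tarski's theorem it is decidable. So if some elementary
object has such a property, one can be found \emph{by search}.

We abbreviate $P[\psi]=\bra{\psi}P\ket{\psi}$. This is the largest fidelity
$|\braket{\phi|\psi}|^2$ between $\psi$ and a state $\phi$ in the image of $P$.

\section{Quantum Projections}
\begin{dff}[Complexity of a Projection at Fidelity $F$]$ $\\
$\K_F(P)=\min\{\K(\psi):\psi\textrm{ is an elementary state and }P[\psi]\geq F\}$.
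\end{dff}

The quantity bounded in \citet{Epstein23} is $\min_F(\K_F(P)-\log F)$.
Throughout this section $0\leq m<n$, $R=2^m$, $r=R/N$ and $0<F<1$. Whenever
complexities appear, $F$ is rational and we relativize to $(n,m,F)$. For
$r\leq x<1$ let
\[
A(x)=R\ln\frac rx+(N-R)\ln\frac{1-r}{1-x}.
\]
This function is convex and increasing, $A(r)=0$, and
\begin{equation}\label{eq:A}
A'(x)=\frac{N(x-r)}{x(1-x)},\qquad A(x)\geq\frac{N(x-r)^2}{2x}.
\end{equation}
Put $\delta=F-r$, $\alpha=A(\max\{F,r\})$ and $a=\alpha/\ln2$.

An \emph{$F$-cover} is a set of states such that every projection $P$ of rank
$R$ has $P[\psi]\geq F$ for some member $\psi$. The least size of an
$F$-cover is $M(F)$.

\begin{lmm}[EL Theorem, \citealp{Levin16,Epstein19}]\label{lmm:el}
For a nonempty finite set $D$ of strings,
$\min_{x\in D}\K(x)\lel-\log\m(D)+\I(D;\ch)$.
\end{lmm}

\begin{lmm}[\citealp{Epstein23}, Lemma 2]\label{lmm:cons}
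If $f$ is partial computable and $f(x)$ is defined, then
$\I(f(x);\ch)\lea\I(x;\ch)+\K(f)$.
\end{lmm}

\begin{lmm}\label{lmm:tail}
Let $P$ have rank $R$, let one of $P$ and $\psi$ be fixed, and let the other
be uniformly random. For $F\geq r$ and an absolute constant $c>0$,
\[
ce^{-\alpha}/(\alpha+2)\leq\Pr(P[\psi]\geq F)\leq e^{-\alpha}.
\]
\end{lmm}
\begin{proof}
$P[\psi]$ has the Beta distribution of $X/(X+Y)$, for independent Gamma
variables $X,Y$ of shapes $R$ and $N-R$. With $t=\delta/(F(1-F))$, the
probability is at most
\[
\mathbb{E}\,e^{t((1-F)X-FY)}=(1-t(1-F))^{-R}(1+tF)^{-(N-R)}=e^{-\alpha}.
\]
By Stirling's formula, the Beta density at $x\geq r$ is at least
$c'\sqrt R\,e^{-A(x)}/(x(1-x))$. Substitute $t=A(x)$ and write $z=N(x-r)$, so
that $dx/(x(1-x))=dt/z$. By \eqref{eq:A}, $z^2\leq2t(R+z)$, hence
$z\leq3(t+1)\sqrt R$. Integrating over $\alpha\leq t\leq\alpha+1$ gives the
lower bound.
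\end{proof}

\begin{lmm}\label{lmm:cover}
(a) If $F<F'<1$, then $\K_F(P)\lel\log M(F')$ for every projection $P$ of
rank at least $R$.
(b) If $\ell\geq0$ is an integer and $2^\ell<M(F)$, then some elementary $P$
of rank $R$ has $\I(P;\ch)\lel\ell$ and $\K_F(P)\geq\ell$.
\end{lmm}
\begin{proof}
(a) Perturbing an $F'$-cover gives an elementary $F$-cover. Given
$j=\lceil\log M(F')\rceil$, find one of size at most $2^j$ by search, and
specify a member by its index.

(b) The elementary states of complexity below $\ell$ can be listed from
$\ell$ and the number of halting programs shorter than $\ell$. They are not
an $F$-cover. So some $P$ of rank $R$ has $P[\psi]<F$ for all of them. The
inequalities are strict, so an elementary such $P$ is found by search. Then
$\I(P;\ch)\leq\K(P)\lel\ell$.
\end{proof}

\begin{thr}[Upper Bound]\label{thr:up}
Relativized to $(n,m,F)$, every elementary projection $P$ of rank at least
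$2^m$ has $\K_F(P)\lel a+\min\{\I(P;\ch),\,n+m\}$.
\end{thr}
\begin{proof}
Since $\K_F$ is nondecreasing in $F$, we may assume $F\geq r$. Let
$\eta=(1-F)/(8N)$. On $[F,F+4\eta]$ we have $A'\leq2N/(1-F)$, so
$A(F+4\eta)\leq\alpha+1$. Also $\alpha\geq\frac N2\ln\frac1{1-F}-N\ln2$, so
$\ln(1/\eta)=O(\alpha+n)$.

Partition the unit sphere into finitely many cells, each within distance
$\eta$ of an elementary state. Give each of these states a rational
probability that is at least half the measure of its cell. Moving $\psi$ by
$\eta$ changes $P[\psi]$ by at most $2\eta$. So by Lemma \ref{lmm:tail} we
obtain an elementary probability $Q$ and an integer $j\geq1$, with
$2^j=O((\alpha+1)e^\alpha)$, such that
\begin{equation}\label{eq:Q}
Q\{\psi:P'[\psi]\geq F+2\eta\}\geq2^{-j}
\quad\textrm{for all projections $P'$ of rank at least $R$.}
\end{equation}
Take $Q$ to be found by search from $j$, so that $\K(Q)=O(\log(j+1))$.

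Let $D$ be the set of $\psi$ in the support of $Q$ with $P[\psi]\geq F$. Then
$-\log\m(D)\lea j+\K(Q)$, and $\I(D;\ch)\lea\I(P;\ch)+\K(Q)$ by
Lemma \ref{lmm:cons}. Lemma \ref{lmm:el} gives $\K_F(P)\lel a+\I(P;\ch)$.

Each projection of rank $R$ is $VV^*$ for an $N\times R$ isometry $V$. By the
usual volume argument, these projections have an $\eta$-net in operator norm
with at most $(5/\eta)^{2RN}$ members. Draw
$\lceil2^j(2RN\ln(5/\eta)+1)\rceil$ states from $Q$. With positive
probability, each $P'$ in the net has $P'[\psi]\geq F+2\eta$ for one of them.
Hence
\begin{equation}\label{eq:Mup}
M(F+\eta)=O\big(RNe^\alpha(\alpha+1)(\alpha+n)\big),
\end{equation}
and Lemma \ref{lmm:cover}(a) gives $\K_F(P)\lel a+n+m$.
\end{proof}

\subsection{Avoiding Many States}
A random projection stays below fidelity $F$ with about $e^\alpha$ given
states. To gain a further factor of nearly $RN$, we minimize a potential. The
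next lemma shows that at a minimum, the second derivatives of a set $J$ of
terms can be ignored at a small cost.

\begin{lmm}\label{lmm:hess}
Let $F\geq r$ and $\beta>0$, and let $\psi_i$ be finitely many states. Let
the functions $f_i$ be $C^1$ and piecewise $C^2$, with
$0\leq f_i''\leq\beta f_i'$, and with $f_i''=0$ to the right of $F$. Suppose
$P$ minimizes $\Phi(P)=\sum_if_i(P[\psi_i])$ over projections of rank $R$.
Write $x_i=P[\psi_i]$ and $w_i=f_i'(x_i)$, and let $c_i$ be the larger
one-sided second derivative of $f_i$ at $x_i$. Then for every set $J$ of
indices,
\begin{equation}\label{eq:hess}
N\sum_iw_i(x_i-r)\leq\sum_{i\notin J}c_ix_i(1-x_i)+|J|\,\Gamma\sum_iw_ix_i,
\end{equation}
where $\Gamma=5\beta F/R^2$ if $\beta\leq N/4$, and $\Gamma=1$ otherwise.
\end{lmm}
\begin{proof}
We may assume that the left side is positive. Let
$W=\sum_iw_i\ket{\psi_i}\bra{\psi_i}$ and $T=\sum_iw_ix_i$. Let $\mathcal Z$
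be the complex space of matrices $Z=(\mathbf 1-P)ZP$, with the
Hilbert--Schmidt inner product.

For $Z\in\mathcal Z$, the curve $P_t=e^{t(Z-Z^*)}Pe^{-t(Z-Z^*)}$ has first
derivative $Z+Z^*$ and second derivative $2(ZZ^*-Z^*Z)$ at $t=0$. We have
$f_i(x_i+d)\leq f_i(x_i)+w_id+\frac12c_id^2+o(d^2)$. So
$\Phi(P_t)+\Phi(P_{-t})\geq2\Phi(P)$ implies
\[
\sum_ic_i\big(2\,\mathrm{Re}\bra{\psi_i}Z\ket{\psi_i}\big)^2
+2\,\Tr\,W(ZZ^*-Z^*Z)\geq0.
\]
Adding this to the same inequality for $\sqrt{-1}\,Z$ gives
\begin{equation}\label{eq:form}
B(Z):=\Tr\,W(Z^*Z-ZZ^*)\leq\sum_ic_i\,|\bra{\psi_i}Z\ket{\psi_i}|^2.
\end{equation}

Let $W_1$ and $W_0$ be the compressions of $W$ to the image and the kernel of
$P$, with mean eigenvalues $\mu_1=T/R$ and $\mu_0$. The eigenvalues of the
Hermitian form $B$ are the differences between an eigenvalue of $W_1$ and an
eigenvalue of $W_0$. Thus
\[
\Tr B=R(N-R)(\mu_1-\mu_0)=N\sum_iw_i(x_i-r)>0,
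\]
and $\mu_1>\mu_0$. The largest eigenvalue of $B$ is $\gamma=\mu_+-\mu_->0$,
where $\mu_+$ is the largest eigenvalue of $W_1$ and $\mu_-$ is the smallest
eigenvalue of $W_0$.

Take the trace of \eqref{eq:form} over the subspace on which
$\bra{\psi_i}Z\ket{\psi_i}=0$ for all $i\in J$. Its codimension is at most
$|J|$, so the left side has trace at least $\Tr B-|J|\gamma$. The form
$|\bra{\psi_i}Z\ket{\psi_i}|^2$ has trace $x_i(1-x_i)$ on all of $\mathcal Z$,
so the right side has trace at most $\sum_{i\notin J}c_ix_i(1-x_i)$. It
remains to show that $\gamma\leq\Gamma T$.

We always have $\gamma\leq\mu_+\leq T$. Suppose $\beta\leq N/4$, and apply
\eqref{eq:form} to $Z=\ket y\bra z$. First fix a unit eigenvector $z$ for
$\mu_+$, and sum over an orthonormal basis of vectors $y$ in the kernel:
\[
(N-R)(\mu_+-\mu_0)\leq\sum_ic_i(1-x_i)|\braket{z|\psi_i}|^2\leq\beta\mu_+.
\]
As $N-R\geq N/2\geq2\beta$, this gives $\mu_+\leq2\mu_0$, and then
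$\mu_+-\mu_0\leq4\beta\mu_0/N$. Next fix a unit eigenvector $y$ for $\mu_-$,
and sum over an orthonormal basis of vectors $z$ in the image. Since $c_i=0$
when $x_i>F$,
\[
R(\mu_1-\mu_-)\leq\sum_ic_ix_i|\braket{y|\psi_i}|^2
\leq\beta F\mu_-\leq\beta F\mu_0.
\]
Using $\mu_0<\mu_1$ and $1/N\leq F/R$, we get
\[
\gamma\leq(\mu_+-\mu_0)+(\mu_1-\mu_-)
\leq\beta\mu_1\Big(\frac4N+\frac FR\Big)\leq\frac{5\beta FT}{R^2}.\qedhere
\]
\end{proof}

\begin{lmm}[Avoidance]\label{lmm:avoid}
Suppose $\alpha\geq1$ and $0\leq k\leq n+m$. Put
\[
q=1+4k,\qquad\lambda=2^{13}\alpha^2e^{-\alpha},\qquad
L=\frac{2^k}{2^{16}q^3\alpha^3}.
\]
Let finitely many states $\psi_i$ have weights $\omega_i>0$ with
$\sum_i\omega_i\leq1$. Call $i$ \emph{heavy} if $\omega_i\geq\lambda/L$. Then
there is a projection $P$ of rank $R$ such that $\{i:P[\psi_i]\geq F\}$ has
total weight at most $\lambda$ and contains no heavy index.
\end{lmm}
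\begin{proof}
By Lemma \ref{lmm:tail}, some $P$ makes this total weight at most
$e^{-\alpha}\leq\lambda$. This settles the case $L<1$, so assume $L\geq1$.
Then $F\leq3/4$, for otherwise $\alpha>N/32$ by \eqref{eq:A}, and $L<1$.

Let $b=A'(F)$. Convexity and \eqref{eq:A} give
\begin{equation}\label{eq:facts}
1\leq\alpha\leq\delta b\leq4N\delta^2/F\leq8\alpha,
\qquad F\leq8\alpha r.
\end{equation}
For the last inequality, note that $F>2r$ implies $\delta>F/2$ and so
$\alpha\geq NF/8\geq F/(8r)$.

\medskip\noindent\textit{The potential.} Put
\[
\theta=1-\frac1{2\alpha},\qquad\tau=\frac1{4b},\qquad G=F-2\tau,\qquad
x_*=r+\frac\delta{2\alpha}.
\]
By \eqref{eq:facts}, $\delta/(32\alpha)\leq\tau\leq\delta/4$, so $x_*\leq G$.
Define the continuous nondecreasing function
\[
u(x)=\begin{cases}
e^{(x-r)/\delta}&x\leq r,\\
e^{\theta A(x)}&r\leq x\leq F,\\
e^{\theta\alpha}&x\geq F.
\end{cases}
\]
It satisfies $u'\leq bu$. By convexity, $A(x_*)\leq1/2$ and
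$A(F-3\tau)\geq\alpha-3/4$. Therefore
\begin{equation}\label{eq:u}
u(x)\leq2\ \textrm{ for }x\leq x_*,\qquad
u(x)\geq e^\alpha/4\ \textrm{ for }x\geq G-\tau.
\end{equation}
For a parameter $0\leq s\leq4kb$, let
$v_s(x)=\exp(s\max\{0,\min\{x,F\}-G\})$, and define
\[
f_i(x)=\omega_i\int_{-\infty}^xu\,v_s\ \textrm{ for heavy }i,\qquad
f_i(x)=\omega_i\int_{-\infty}^xu\ \textrm{ for all other }i.
\]
The factor $v_s$ is a barrier for the heavy indices, which we will raise
continuously. These functions satisfy the assumptions of
Lemma \ref{lmm:hess} with $\beta=qb$. Let $\Phi_s(P)=\sum_if_i(P[\psi_i])$,
and put
\[
Y=\lambda\tau e^\alpha/4\geq64\alpha\delta.
\]
By \eqref{eq:u}, $f_i(G)\geq\omega_iY/\lambda$ for every $i$. Hence
\begin{equation}\label{eq:weight}
\Phi_s(P)\leq Y\quad\textrm{implies}\quad
\sum\{\omega_i:P[\psi_i]\geq G\}\leq\lambda.
\end{equation}

\noindent\textit{The cost of ignoring $L$ terms.} Let $\kappa=L\Gamma/N$,
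with $\Gamma$ as in Lemma \ref{lmm:hess}. We show that
\begin{equation}\label{eq:kappa}
\kappa\leq\frac{\delta}{8\alpha^2F}.
\end{equation}
We use \eqref{eq:facts}, which includes $b\leq4N\delta/F$, and $2^k\leq RN$.
If $\beta\leq N/4$, then
\[
\kappa\leq\frac{20Lq\delta}{R^2}\leq\frac{20\delta}{2^{16}\alpha^3r}
\leq\frac{160\,\delta}{2^{16}\alpha^2F}.
\]
If $\beta>N/4$, then $\delta/F>1/(16q)$, so
$\alpha\geq\frac12NF(\delta/F)^2\geq R/(512q^2)$. In this case
\[
\kappa=\frac LN\leq\frac R{2^{16}q^3\alpha^3}\leq\frac1{128q\alpha^2}
\leq\frac\delta{8\alpha^2F}.
\]

\noindent\textit{The minimum avoids an interval.} Let
$\varphi(s)=\min_P\Phi_s(P)$. We claim that
\begin{equation}\label{eq:gap}
\textrm{if $s=0$ or $\varphi(s)\leq Y$, then $\varphi(s)\leq Y/2$.}
\end{equation}
Take a minimizer $P$, with $x_i,w_i,c_i$ as in Lemma \ref{lmm:hess}. Let $J$
be empty if $s=0$. Otherwise let $J$ consist of the heavy $i$ with
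$x_i\geq G$. By \eqref{eq:weight}, $|J|\leq L$. For $i\notin J$ we have
$f_i'=\omega_iu$ near $x_i$. Define $c_i'=c_i$ for $i\notin J$ and $c_i'=0$
for $i\in J$. Then \eqref{eq:hess} gives $\sum_i\Delta_i\leq0$, where
\[
\Delta_i=Nw_i(x_i-r)-N\kappa w_ix_i-c_i'x_i(1-x_i).
\]
By \eqref{eq:A} and the definition of $u$,
\begin{equation}\label{eq:ode}
c_i'x_i(1-x_i)\leq\theta Nw_i(x_i-r)\quad\textrm{whenever }x_i>r.
\end{equation}

If $x_i\geq x_*$, then $(x_i-r)/x_i\geq\delta/(2\alpha F)\geq4\alpha\kappa$
by \eqref{eq:kappa}. With \eqref{eq:ode} this gives
$\Delta_i\geq Nw_i(x_i-r)/(4\alpha)$.

If $x_i<x_*$, then $i\notin J$ and $w_i\leq2\omega_i$, so
$N\kappa w_ix_i\leq N\delta\omega_i/4$. For $x_i>r$, the other two terms of
$\Delta_i$ have a nonnegative sum by \eqref{eq:ode}. For $x_i\leq r$, we have
$Nw_i(r-x_i)\leq N\delta\omega_i/e$, and
$c_ix_i(1-x_i)\leq\omega_ir/\delta\leq4N\delta\omega_i$ by \eqref{eq:facts}.
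In both cases $\Delta_i\geq-5N\delta\omega_i$.

Summing over $i$ yields
\[
\sum_{i:\,x_i\geq x_*}w_i(x_i-r)\leq20\alpha\delta.
\]
Each $f_i$ is convex and increasing with $f_i(r)=\omega_i\delta$, so
$f_i(x_i)\leq\omega_i\delta+w_i\max\{0,x_i-r\}$. For $x_i<x_*$ the last term
is at most $\omega_i\delta$. Hence
$\varphi(s)\leq2\delta+20\alpha\delta\leq Y/2$, which proves \eqref{eq:gap}.

\medskip\noindent\textit{Raising the barrier.} The projections of rank $R$
form a compact set, so $\varphi$ is continuous. By \eqref{eq:gap}, it starts
at or below $Y/2$ and takes no value in $(Y/2,Y]$. Thus
$\varphi(4kb)\leq Y/2$. Let $P$ be a minimizer for $s=4kb$. The bound on the
total weight follows from \eqref{eq:weight}. On $[F-\tau,F]$ we have
$v_s\geq e^k\geq L$. So each heavy $i$ has
$f_i(F)\geq(\lambda/L)\,\tau\,(e^\alpha/4)\,L=Y$, which forces $P[\psi_i]<F$.
\end{proof}

\begin{cor}\label{cor:cover}
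There are absolute constants $c,C>0$ such that, whenever $\alpha\geq1$,
\[
\frac{c}{\alpha^5n^3}\,RNe^\alpha\leq M(F)\leq C\alpha(\alpha+n)\,RNe^\alpha.
\]
\end{cor}
\begin{proof}
The upper bound follows from \eqref{eq:Mup}. For the lower bound take
$k=n+m$. Under uniform weights, all members of a set of at most $L/\lambda$
states are heavy, so the set is not an $F$-cover.
\end{proof}

\subsection{The Lower Bound}
To avoid every state of complexity about $a+k$, we would like a list of them.
Such a list carries too much halting information. With $k$ bits of advice we
can list all but about $2^a$ of them. The listed states will be the heavy
ones, and a random choice will avoid the rest.

\begin{lmm}\label{lmm:pick}
Let $t>0$, and let $\pi$ be an elementary probability on elementary
projections with $\pi\{P:P[\psi]\geq F\}\leq1/(4t)$ for every state $\psi$.
For any set $E'$ of at most $t$ states, some $P$ in the support of $\pi$ has
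$\I(P;\ch)\lea\K(\pi)$ and $P[\psi]<F$ for all $\psi\in E'$.
\end{lmm}
\begin{proof}
The last condition fails with probability at most $1/4$. By Kraft's
inequality, the event $2^{-\K(P|\ch)}>4\pi(P)$ also has probability at most
$1/4$. Choose $P$ outside both events, and use
$\K(P)\lea\K(\pi)-\log\pi(P)$.
\end{proof}

\begin{thr}[Lower Bound]\label{thr:low}
Suppose $a\geq3$. Relativized to $(n,m,F)$, for every integer
$0\leq k\leq n+m$ there is an elementary projection $P$ of rank $2^m$ with
\[
\I(P;\ch)\lel k\qquad\textrm{and}\qquad\K_F(P)\gel a+k.
\]
\end{thr}
\begin{proof}
Since $\alpha>2$, there is $F'\in(r,F)$ with $A(F')=\alpha-1\geq1$. Let
$\lambda$ and $L$ be the parameters of Lemma \ref{lmm:avoid} for $F'$ and $k$.
From $k$, compute an integer $\ell$ with
$L/(8\lambda)\leq2^\ell\leq L/(2\lambda)$. Then $\ell\gel a+k$ and
$2\lambda\leq2^{k-\ell-2}$.

Let $\Omega$ be the halting probability of the relativized machine. Given $k$
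and the integer $z=\lceil2^k\Omega\rceil-1<2^k$, run all programs until those
that have halted have total measure above $z2^{-k}$. The programs that halt
later have total measure at most $2^{-k}$. Let $E$ be the set of elementary
states output so far by programs shorter than $\ell$. Let $E'$ be the set of
all other elementary states of complexity below $\ell$. Then
\[
|E|\leq2^\ell,\qquad|E'|\leq2^{\ell-k},\qquad\K(E,k)\lel k.
\]
We claim that there is an elementary probability $\pi$ on elementary
projections of rank $R$ such that
\begin{enumerate}
\item[(i)] $P[\psi]<F$ for all $\psi\in E$ and all $P$ in the support of $\pi$;
\item[(ii)] $\pi\{P:P[\psi]\geq F\}\leq2^{k-\ell-2}$ for every state $\psi$.
\end{enumerate}

Fix a finite $\frac12(F-F')$-net $\mathcal N$ of the unit sphere, and consider
the following game. One player picks an elementary projection $P$ of rank $R$
with $P[\psi]<F'$ for all $\psi\in E$. The other picks $\psi\in\mathcal N$, and
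wins if $P[\psi]\geq F'$.

Given a mixed strategy $\nu$ of the second player, put weight $\nu(\psi)/2$ on
each $\psi$ in its support and weight $\lambda/L$ on each member of $E$. The
total is at most $1$. Lemma \ref{lmm:avoid} gives a projection that is below
$F'$ on $E$, and against which $\nu$ wins with probability at most $2\lambda$.
A small perturbation preserves finitely many strict inequalities, so this
projection can be taken elementary.

The first player has only finitely many distinct payoff vectors. By the
minimax theorem, she has a finitely supported rational mixed strategy $\pi$
against which each $\psi\in\mathcal N$ wins with probability at most
$2\lambda$. If $P[\psi]\geq F$ for an arbitrary state $\psi$, then its nearest
point $\psi'\in\mathcal N$ has $P[\psi']\geq F'$. This proves the claim.

A probability $\pi$ satisfying (i) and (ii) is found by search from $(E,k)$,
so $\K(\pi)\lel k$. Lemma \ref{lmm:pick} with $t=2^{\ell-k}$ gives $P$ with
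$\I(P;\ch)\lel k$ and $P[\psi]<F$ on $E\cup E'$. Thus $\K_F(P)\geq\ell$.
\end{proof}

\subsection{Low Fidelities}
When $a<3$, the halting term can stop before $n+m$. Let
\[
h=\begin{cases}
n&\delta\leq2^{-n},\\
3n+2\log\delta&2^{-n}\leq\delta\leq2^{-n/2},\\
2n&\delta\geq2^{-n/2}.
\end{cases}
\]

\begin{lmm}[\citealp{Kashin77}]\label{lmm:kashin}
There is a constant $c>0$ such that for each $N$, some real orthogonal matrix
$O$ satisfies $\|y\|_1+\|Oy\|_1\geq c\sqrt N\|y\|_2$ for all
$y\in\mathbb R^N$.
\end{lmm}

\begin{thr}\label{thr:win}
Suppose that $F\leq r$ or that $m=n-1$, and relativize to $(n,m,F)$. Every
elementary projection $P$ of rank at least $2^m$ has
$\K_F(P)\lel a+\min\{\I(P;\ch),h\}$. For every integer $0\leq k\leq h$, some
elementary $P$ of rank $2^m$ has $\I(P;\ch)\lel k$ and $\K_F(P)\gel a+k$.
\end{thr}
\begin{proof}
Any $N/2$ states lie in the kernel of some projection of rank $R$, so
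$M(F)>N/2$. If $F\leq r$, the standard basis is an elementary $F$-cover, so
$\K_F(P)\lea n$. Both claims then follow from Theorem \ref{thr:up} and
Lemma \ref{lmm:cover}(b). From now on $r=1/2$ and $\delta>0$.

\medskip\noindent\textit{A small cover.} Apply Lemma \ref{lmm:kashin} to real
and imaginary parts. We get an absolute constant $c_0>0$ and a list
$\mathcal B$ made of two orthonormal bases such that, for all
$y\in\mathbb C^N$,
\[
\frac1{2N}\sum_{u\in\mathcal B}\max_{\zeta^4=1}\mathrm{Re}\,(\zeta\braket{u|y})
\geq c_0\|y\|/\sqrt N.
\]
Suppose $p=8\delta\sqrt N/c_0\leq1$, and let $t=\lceil p^2N/4\rceil$. Take the
standard basis $e_1,\dots,e_N$. Add the normalizations of the nonzero vectors
$v=u+p\zeta e_j$ with $u\in\mathcal B$, $\zeta^4=1$ and $j\leq t$. We show that
these $O(N+N^3\delta^2)$ states form an $F$-cover.

Let $P$ have rank $N/2$ and put $X=P-\frac12\mathbf 1$. Then $\Tr X=0$ and
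$\|Xe_j\|=1/2$. If no basis state has $X_{jj}\geq\delta$, then some $j\leq t$
has $X_{jj}\geq-N\delta/t$. Fix this $j$, and choose the best $\zeta$ for each
$u$. The mean of $\bra uX\ket u$ over $\mathcal B$ is zero, so the mean of
$\bra vX\ket v$ is at least
\[
c_0p/\sqrt N-p^2N\delta/t\geq4\delta.
\]
Since $\|v\|^2\leq4$, one of the normalized vectors has fidelity at least $F$.

If $\delta\leq c_0/(16\sqrt N)$, use this construction with $2\delta$ in place
of $\delta$. Lemma \ref{lmm:cover}(a) then gives $\K_F(P)\lel h$. For larger
$\delta$ we have $h\gea2n$. With Theorem \ref{thr:up}, this proves the first
claim.

\medskip\noindent\textit{No much smaller cover.} We show that
\begin{equation}\label{eq:win}
M(F)>N^3\delta^2/(1152\ln^2N).
\end{equation}
If $N\delta<24\ln N$, this follows from $M(F)>N/2$. Otherwise
$\beta=6(\ln N)/\delta$ is at most $N/4$. Take any $M$ states, where $M$ is at
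most the right side of \eqref{eq:win}. Apply Lemma \ref{lmm:hess} with
$f_i'(x)=e^{\beta(\min\{x,F\}-F)}$, and with $J$ the set of all indices. Here
$M\Gamma/N\leq20M\beta/N^3\leq\delta/2$, so
\[
\sum_iw_i(x_i-r-\delta/2)\leq0.
\]
Every term is at least $-e^{-\beta\delta/2}/\beta=-N^{-3}/\beta$. As
$M\leq N^3$, the negative terms sum to at least $-1/\beta>-\delta/2$. A term
with $x_i\geq F$ would be at least $\delta/2$, so there is none. This proves
\eqref{eq:win}.

Now let $a<3$. If $k<n$, apply Lemma \ref{lmm:cover}(b) with $\ell=k$. If
$n\leq k\leq h$, then \eqref{eq:win} and $M(F)>N/2$ allow
$\ell=k-O(\log(n+1))\gel k$. For $a\geq3$, apply Theorem \ref{thr:low} with
$\min\{k,2n-1\}$.
\end{proof}

\subsection{Computable Projections}
As in \citet{Epstein23}, for a computable projection $P$ let $\I(P;\ch)$ be
the least $\I(p;\ch)$ over programs $p$ that approximate $P$ to any requested
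accuracy. Our lower bounds persist under this definition, by
Lemma \ref{lmm:cons}. So do the upper bounds.

\begin{cor}
The upper bounds of Theorems \ref{thr:up} and \ref{thr:win} hold for
computable projections.
\end{cor}
\begin{proof}
The bounds obtained from covers hold for all projections. For the remaining
bound, use $p$ to compute a subset $D$ of the support of $Q$ that contains
every $\psi$ with $P[\psi]\geq F+2\eta$ and no $\psi$ with $P[\psi]<F$. By
\eqref{eq:Q}, $Q(D)\geq2^{-j}$. Now apply Lemmas \ref{lmm:el} and
\ref{lmm:cons} as before.
\end{proof}

\section{Quantum Data Compression}\label{sec:comp}
In the scheme of \citet{Schumacher95}, a block of $n$ qubits with density
matrix $\sigma$ is compressed by projecting it onto the image of some $P$. We
call $\mathrm{err}(P)=1-\Tr\,\sigma P$ the error of the code. The next theorem
locates the accuracy at which simple states can disappear from a non-exotic
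code.

\begin{thr}\label{thr:comp}
Let $\sigma$ be an elementary density matrix on $n$ qubits, and let $P_0$ be
an elementary projection of rank $R$, where $1\leq R\leq N/2$. Let
$\epsilon\in(0,1/2]$ and $\xi\in(0,1)$ be rational. Relativize to
$(\sigma,P_0,\epsilon,\xi)$.
\begin{enumerate}
\item[(a)] Every elementary projection $P$ with $\mathrm{err}(P)\leq\epsilon$
has $\K_{1-(1+\xi)\epsilon}(P)\lel\log(1/\xi)+\I(P;\ch)$.
\item[(b)] Some elementary projection $P$ of rank $R$ has $\I(P;\ch)=O(1)$,
\[
\sqrt{\mathrm{err}(P)}\leq\sqrt\epsilon+\sqrt{\mathrm{err}(P_0)},
\qquad\textrm{and}\qquad\K_{1-(1-\xi)\epsilon}(P)\gea\xi^22^{n-3}.
\]
\end{enumerate}
\end{thr}
\begin{proof}
(a) Compute an elementary probability $Q$ on elementary states whose density
matrix is within $\xi\epsilon/2$ of $\sigma$ in trace norm. The $Q$-mean of
$1-P[\psi]$ is at most $(1+\xi/2)\epsilon$. By Markov's inequality, the states
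in the support with $1-P[\psi]\leq(1+\xi)\epsilon$ have probability at least
$\xi/4$. Apply Lemmas \ref{lmm:el} and \ref{lmm:cons} to this set.

(b) Let $s=\sqrt{(1-\xi/2)\epsilon}$ and $c=\sqrt{1-s^2}\geq s$. Let $V$ be a
uniformly random isometry from the image of $P_0$ into its kernel. Let $P_V$
project onto $\{cy+sVy:y\in\mathrm{Image}(P_0)\}$. Then
$\|(\mathbf 1-P_V)P_0\|=s<\sqrt\epsilon$.

Write a fixed state as $\psi=y+z$ with $y=P_0\psi$. Since
$P_V[\psi]=\|cy+sV^*z\|^2$,
\[
1-P_V[\psi]\geq s^2\|y\|^2+c^2\|z\|^2-2sc\,|\braket{z|Vy}|.
\]
The vector $Vy$ has a uniformly random direction in the kernel. So
$|\braket{z|Vy}|\leq\frac\xi2\|y\|\|z\|$, except with probability at most
$(1-\xi^2/4)^{N-R-1}\leq2^{1-\xi^2N/8}$. When this inequality holds,
\[
1-P_V[\psi]\geq(1-\xi/2)(s^2\|y\|^2+c^2\|z\|^2)
\geq(1-\xi/2)^2\epsilon>(1-\xi)\epsilon.
\]

Both strict inequalities have gaps that do not depend on $V$ or $\psi$. So we
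can round $P_V$ to finitely many nearby elementary projections, and round
their probabilities to rationals at most twice as large. With
$\ell=\lfloor\xi^2N/8\rfloor-4$, we get an elementary probability $\pi$ on
projections of rank $R$ with $\|(\mathbf 1-P)P_0\|^2\leq\epsilon$, such that
\[
\pi\{P:P[\psi]\geq1-(1-\xi)\epsilon\}\leq2^{-\ell-2}
\quad\textrm{for every state }\psi.
\]
Such a $\pi$ is found by search, so $\K(\pi)=O(1)$. Apply
Lemma \ref{lmm:pick} to the elementary states of complexity below $\ell$. The
resulting $P$ has the stated information and complexity. Finally, in the
Hilbert--Schmidt norm,
\[
\sqrt{\mathrm{err}(P)}=\|(\mathbf 1-P)\sigma^{1/2}\|_2
\leq\|(\mathbf 1-P)P_0\sigma^{1/2}\|_2+\|(\mathbf 1-P_0)\sigma^{1/2}\|_2
\leq\sqrt\epsilon+\sqrt{\mathrm{err}(P_0)}.\qedhere
\]
\end{proof}

For example, let $\rho$ be an elementary qubit source with von Neumann entropy
$S(\rho)<1$, and let $\sigma=\rho^{\otimes n}$. Let $P_0$ be an elementary
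approximation of the typical projector, with rank $2^{nS(\rho)+o(n)}$ and
vanishing error. Fix $\xi$, and let $\epsilon\to0$ slowly enough that
$\mathrm{err}(P_0)=o(\epsilon)$. All of these can be computed from $n$, $\rho$
and $\xi$. For large $n$, part (b) gives a non-exotic code of optimal rate
with error at most $(1+o(1))\epsilon$.

\begin{quote}
\textit{For such a source, every non-exotic code of error $\epsilon$ has a
simple state at infidelity slightly above $\epsilon$. At infidelity slightly
below $\epsilon$, describing any state of the code can take $\Omega(2^n)$
bits, however close the entropy is to $1$.}
\end{quote}

\end{document}
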